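# Gaussian Bandits with Side Observations: Bayes-Optimal Regret Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit model of Wu, György and Szepesvári, in which playing an arm returns Gaussian observations of other arms, with noise levels given by a known matrix. As the horizon grows, a linear program describes the optimal regret of this model up to a constant factor. We ask whether an efficient algorithm can also be near-optimal at a finite horizon $T$, when the means are drawn independently from known priors. Without side observations, an index rule is within a constant factor of the optimal regret. With them, we prove that approximating the optimal regret within $T^{1-\epsilon}$ is PSPACE-hard. The exponent is tight, because a policy that ignores all observations attains the factor $T$. Polynomial hardness persists for feedback graphs with unit noise, and when all unknown means are i.i.d. uniform. Under standard assumptions, these results rule out efficient near-optimal algorithms, near-optimal policies of polynomial size, and any finite-time analogue of the linear program.

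## 1 Introduction

In a stochastic bandit problem, a player repeatedly selects one of $K$ arms and tries to lose little compared with the best arm. When each arm reveals only its own reward, the arms can be treated one at a time. For independent priors and discounted rewards this is exact: the optimal policy computes an index for each arm and plays the largest [Git79].

Side observations couple the arms, since a poor arm may be worth playing for what it reveals about others. Wu, György and Szepesvári [WGS15] model this with a matrix whose $(i,j)$ entry is the noise level at which arm $i$ observes arm $j$. Atsidakou, Papadigenopoulos, Caramanis, Sanghavi and Shakkottai [APC+22] show that the coupling is tractable in the limit. A linear program (LP) buys the necessary information at the lowest cost, and an algorithm that tracks its solution has asymptotically optimal regret up to a constant factor.

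The prices in this LP are the unknown suboptimality gaps. Learning them costs a lower-order term asymptotically, but at a finite horizon it may be the whole problem. Indeed, [WGS15] single out the search for suboptimal arms with a good trade-off between information and cost as the main difficulty of their model, and [APC+22] leave the finite-horizon regime open.

We examine this difficulty in a setting that favors the player. The means are fixed over time and independent, and their priors and the feedback matrix are known. The best possible expected regret is then a well-defined number, and we ask how closely an efficient algorithm can approach it.

### 1.1 Our Contributions

We determine the exponent of the best ratio achievable in polynomial time. In the worst case, no efficient algorithm improves by a power of $T$ on a policy that does not learn.

**Tight inapproximability.** Always playing the arm with the largest prior mean is within a factor $T$ of optimal. We prove that the factor $T^{1-\epsilon}$ is PSPACE-hard to achieve, for priors supported on three points and matrices with two finite noise levels (Theorem 5.1). Under standard assumptions, this excludes every polynomial-time policy. It also excludes small policies found by unlimited offline planning, and formulas built from LP values, domination numbers or independence numbers (Corollary 5.3).

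**Hardness in standard regimes.** The hardness is not confined to terms that an additive constant could absorb. With bounded means and noise levels at least one, it is PSPACE-hard to distinguish regret $T^{\epsilon}$ from $T^{2/5-\epsilon}$, or $T^{1/2+\epsilon}$ from $T^{7/10-\epsilon}$. For unit-variance feedback graphs with self-loops, a polynomial gap survives any additive error polynomial in $K$. A polynomial gap also holds when one arm is known and all others are i.i.d. uniform on $[0,1]$ (Theorem 5.2).

**The prior as a random oracle.** A bandit player may play any arm at any time, so a reduction cannot force it to commit to a move. We instead make it search for an accepting transcript of an interactive proof, with the verifier's challenges stored in the unknown means. Reconsidering a move draws a fresh challenge and costs regret. To check a transcript using independent arms, we build an AND gate from two kinds of observation. A coarse observation shows where a cheap arm may be, and a precise one confirms it.

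Complete proofs are given in the Appendix.

### 1.2 Related Work

Graph-structured feedback was introduced in [MS11] and studied with stochastic rewards in [CKLB12, BES14]. For adversarial losses on graphs with self-loops, [KC23] characterize the minimax regret at every horizon up to logarithmic factors. In the stochastic case, [MMZ22] show that finite-time regret can exceed the LP rate by a power of $K$, and that instance-wise optimality has no unique meaning in finite time. Their obstruction is statistical, and it does not preclude competing with the best policy for a given prior.

For Bayesian regret, [Lai87] and [AKK+23] give asymptotic and finite-time bounds in classical bandits. For independent arms without side observations, Thompson sampling makes at most twice as many mistakes as any other policy [SV26]. Information-directed sampling [RV14] is designed to exploit informative actions, and [LBS18] bound its regret under graph feedback. Such bounds are not relative to the optimal policy for the given prior.

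PSPACE-hardness is classical for partially observed Markov decision processes and restless bandits [PT87, PT99], where the state dynamics carry the computation. It also holds for the Canadian traveler problem [FSBW13], where movement is constrained. Probabilistically checkable debates [CFLS97] yield hardness of approximation, for example within some constant for online stochastic matching [PPSW21]. NP-hardness is known for budgeted learning [MLG04] and for Pandora's box with order constraints [BFLL20]. We know of no earlier polynomial inapproximability result for static, independent arms that are always available.

Our reduction uses the interactive proof for PSPACE [LFKN92, Sha92, She92]. Drawing challenges from a hash chain is the Fiat–Shamir transform [FS86], and its analysis here follows the ideas of state-restoration and round-by-round soundness [BCS16, CCH+19]. The transform was used for a different hardness result in [CHK+19]. Our oracle has polynomial size and is truly random, so no cryptographic assumption is needed.

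## 2 Problem Definition

**Model.** An instance consists of $K$ arms, a prior for each arm, a feedback matrix $\Sigma=(\sigma_{i,j})\in[0,\infty]^{K\times K}$, and a horizon $T$. The means $\mu_1,\dots,\mu_K$ are drawn once, independently, from the priors. In round $t$ the player selects an arm $i_t$ and observes, independently for each $j$,
$$X_{j,t}\sim\mathcal N(\mu_j,\sigma_{i_t,j}^2).$$
An infinite entry means that nothing is observed. With $\mu^*=\max_j\mu_j$, the regret of a policy $\pi$ and the optimal regret are
$$R_T(\pi)=\mathbb E\Big[\sum_{t=1}^T(\mu^*-\mu_{i_t})\Big],\qquad R_T^*=\inf_\pi R_T(\pi).$$
The expectation includes the draw of $\mu$.

**Technical notation.** Variances and prior parameters are rational, and $T$ is written in unary. An *efficient* policy is a randomized algorithm that runs in time polynomial in the size of the instance. In particular, it reads polynomially many bits of its observations. Our reductions have a size parameter $m$, which we assume is sufficiently large. The notation $o(1)$ refers to $m\to\infty$.

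Two baselines put our results in context.

**Fact 2.1.** *Suppose the means are bounded.*

*(a) Always playing the arm of largest prior mean has regret at most $T\cdot R_T^*$.*

*(b) If $\sigma_{i,j}=\infty$ for all $i\ne j$ and $T\ge2$, the Gittins index policy with discount $1-1/T$ has regret at most $5R_T^*$.*

## 3 Posterior Distribution and Concentration Bounds

As in [APC+22], we measure the information about arm $j$ by its weighted number of samples. We also track the corresponding noise:
$$\zeta_j(t)=\sum_{s<t}\frac1{\sigma_{i_s,j}^2},\qquad W_j(t)=\sum_{s<t}\frac{X_{j,s}-\mu_j}{\sigma_{i_s,j}^2}.$$
Both sums run over the rounds with $0<\sigma_{i_s,j}<\infty$. If arm $j$ has had no noiseless observation, the log-likelihood of the value $y$ is, up to a term independent of $y$,
$$\ell_{j,t}(y)=(y-\mu_j)W_j(t)-\tfrac12(y-\mu_j)^2\zeta_j(t). \tag{1}$$

In our lower bounds a *helper* adds announcements to the history. Based on the history so far, it selects an arm and announces either its mean or whether its mean lies in a given set. The likelihood of the enlarged history still factors over the arms. Hence **the means are independent under the posterior**. The posterior of $\mu_j$ is its prior, conditioned on the announcements and reweighted by $e^{\ell_{j,t}}$.

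The next lemma says that this reweighting is mild until enough weighted samples have been collected.

**Lemma 3.1.** *Fix a policy, an arm $j$, a number $G>0$, and $m\ge7$. With probability at least $1-2e^{-m^2/384}$, the following hold at every $t$ with $G^2\zeta_j(t)\le12/m^2$.*

*(a) $|\ell_{j,t}(y)-\ell_{j,t}(y')|\le\log2$ for all $y,y'\in[\mu_j-G,\mu_j+G]$.*

*(b) $\ell_{j,t}(y-G)\ge\ell_{j,t}(y)-\log2$ for all $y\ge\mu_j-G$.*

## 4 Derivation Game: Lower Bound

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula $\varphi$ is true. We use its interactive proof in the following form. A *transcript* is a sequence of $n$ steps $(\beta_i,g_i)\in\{0,1\}\times\mathbb F_H$, where the prover chooses $\beta_i$ and the verifier replies with $g_i$.

**Proposition 4.1** ([Sha92, She92]). *There is a polynomial $m=m(|\varphi|)\ge|\varphi|$ with the following property. Given $\varphi$ and a prime $H\le2^{|\varphi|}$, one can construct in polynomial time a NAND circuit with at most $m/5$ wires, which accepts or rejects transcripts of some length $1\le n\le m/5$, such that:*

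*(a) If $\varphi$ is true, the prover can choose each bit as a function of the preceding steps so that every resulting transcript is accepted.*

*(b) If $\varphi$ is false, there is a family of "doomed" prefixes that contains the empty prefix and no accepted transcript. For each doomed prefix of length less than $n$ and each bit $\beta$, appending $(\beta,g)$ gives a doomed prefix for all but at most $m$ values of $g$.*

We turn this proof into a game in which a player derives *facts*, one at a time.

- An *ordinary rule* $u\wedge v\to w$ allows $w$ to be derived once $u$ and $v$ have been. We write $u\to w$ when $u=v$.
- A *lottery rule* $u\rightsquigarrow w$ allows $w$ to be derived from $u$ only if the rule is *valid*. Validity is random, and is announced when $u$ is derived.

The start fact $\mathsf{pos}(0,0)$ is derived at the outset. The rules are listed below, where $i\in[n]$, $\beta\in\{0,1\}$ and $g,g',h\in\mathbb F_H$.

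1. $\mathsf{pos}(i-1,g)\rightsquigarrow\mathsf{edge}(i,g,\beta,g')$.
2. $\mathsf{edge}(i,g,\beta,g')\to\mathsf{pos}(i,g')$, and $\mathsf{pos}(n,h)\to\mathsf{back}_h(n,h)$.
3. $\mathsf{back}_h(i,g')\wedge\mathsf{edge}(i,g,\beta,g')\to\mathsf{back}_h(i-1,g)$.
4. $\mathsf{back}_h(i,g')\wedge\mathsf{edge}(i,g,\beta,g')\to\mathsf{wire}_h(k,x)$, for each input wire $k$ of step $i$, where $x$ is its value when that step is $(\beta,g')$.
5. $\mathsf{wire}_h(k,x)\wedge\mathsf{wire}_h(k',x')\to\mathsf{wire}_h(k'',1-xx')$, for each gate with inputs $k,k'$ and output $k''$, and all bits $x,x'$.
6. $\mathsf{wire}_h(\mathrm{output},1)\to\mathsf{goal}$.

We call the $\mathsf{pos}$ facts *positions*. The player walks forward through positions, reads its path backward, and evaluates the circuit on the transcript spelled by that path. For $H\ge m^2$ there are at most $H^4$ rules. The start fact is a premise of lottery rules only.

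**Lemma 4.2.** *(a) Suppose $\varphi$ is true and, for every $(i,g,\beta)$, the lottery rule is valid for some $g'$. Then the player can reach $\mathsf{goal}$ by deriving at most $m$ facts.*

*(b) Suppose $\varphi$ is false. Suppose also that whenever a position is derived, the lottery rules leaving it are, conditionally on the past, valid independently with probability at most $\rho$ each. Then the probability of reaching $\mathsf{goal}$ after deriving at most $F$ positions is at most*
$$2Fm\rho+2F^2H\rho^2 .$$

Part (a) needs only $\rho\approx m/H$. The bound in (b) is then of order $F^2m^2/H$. By increasing $H$, we can therefore make the effort needed on a false formula any power of $m$, while the effort on a true formula stays at most $m$.

## 5 Reduction and Regret Analysis

### 5.1 Description of the Reduction and Main Results

The instance has three parameters. The first two are integers $b\ge m^3$ and $S\ge1$, each a fixed power of $m$. With $\sigma=\sqrt S$, the third is a noise level $\nu\in\{\sigma/b,\sigma\}$. Take a prime $H\in[b^5,2b^5]$, build the game of Section 4, and set
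$$S'=b^2\nu^2\ge S,\qquad \eta=\frac{S}{b^3S'},\qquad T=\frac{b^2S'}{m^2}.$$

Each lottery rule is given one arm, called its *key*. Each ordinary rule is given $mb^5$ keys, and each of these keys has its own *probe* arm. The keys of all rules with conclusion $w$ are the *$w$-keys*. There is also a *default* arm and a *prize* arm.

| Arm | Prior of the mean | Observed by |
|---|---|---|
| default | $0$ | none |
| key of $u\rightsquigarrow w$ | $-b^{-3}$ with probability $m/H$, otherwise $-1$ | $u$-keys, at noise $\sigma$ |
| probe of $u\wedge v\to w$ | $0$ or $-1$, equally likely | $u$-keys, at noise $\sigma$ |
| key of $u\wedge v\to w$ | $-b^{-3}$ and $-b^{-1}$ with probability $b^{-5}$ each, otherwise $-1$ | $v$-keys, at noise $\sigma$; its probe, at noise $\nu$ |
| prize | $1$ with probability $\eta$, otherwise $-1$ | $\mathsf{goal}$-keys, at noise $\sigma$ |

In addition, every arm observes itself at noise $\sigma$. The default arm observes, at noise $\sigma$, the keys of the rules leaving the start fact. All other entries of $\Sigma$ are infinite.

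A key is *live* if its mean is not $-1$, and *good* if its mean is $-b^{-3}$. A probe is *good* if its mean is $0$. We have $\mu^*\in\{0,1\}$ and $\mathbb E\mu^*=\eta$. The instance has $K\le b^{26}$ arms and can be built in polynomial time.

**Proposition 5.1.** *If $\varphi$ is true, then $R_T^*\le 7m^4S/b^3$. If $\varphi$ is false, then $R_T^*\ge S/(8m^2b)=\eta T/8$.*

Always playing the default arm has regret $\eta T$. So when $\varphi$ is false, learning helps by at most a constant factor.

**Main Results.** Different choices of the parameters give the three parts of our main theorem.

**Theorem 5.1.** *The following problems are PSPACE-hard, even when every prior is supported on at most three points of $[-1,1]$ and every arm observes itself.*

*(a) For fixed $\epsilon\in(0,1)$: given an instance with $\sigma_{i,i}=1$ and a number $r>0$, distinguish*
$$R_T^*\le r\qquad\text{from}\qquad R_T^*\ge T^{1-\epsilon}\,r .$$

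*(b) For fixed rational $\alpha\in[0,1)$ and $0<\epsilon<(1-\alpha)/5$: given an instance with all $\sigma_{i,j}\ge1$, distinguish*
$$R_T^*\le T^{\alpha+\epsilon}\qquad\text{from}\qquad R_T^*\ge T^{(2+3\alpha)/5-\epsilon}.$$

*(c) For a fixed integer $A\ge1$: given an instance with all $\sigma_{i,j}\in\{1,\infty\}$ and a number $r\ge K^A$, distinguish*
$$R_T^*\le r\qquad\text{from}\qquad R_T^*\ge K^{1/26}\,r .$$

By Fact 2.1(a), the exponent in part (a) is optimal. The instances for that part have optimal regret below one. Parts (b) and (c) show that the hardness persists when the regret is large.

The atoms in the priors are not essential either.

**Theorem 5.2.** *It is PSPACE-hard to approximate $R_T^*$ within a factor $(KT)^{1/400}$ when one arm has a known mean, all other means are i.i.d. uniform on $[0,1]$, and $\sigma_{i,j}\in\{0,\sigma,\infty\}$ for a single $\sigma$.*

These results concern the value $R_T^*$. They also restrict algorithms and characterizations.

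**Corollary 5.3.** *Fix $\epsilon\in(0,1)$.*

*(a) If some efficient policy has regret at most $T^{1-\epsilon}R_T^*$ on every instance, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*(b) If every instance has a policy with this guarantee that is computed by a circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$. The circuit may depend arbitrarily on the instance.*

*(c) If some function $f$ computable in the polynomial hierarchy satisfies $f\le R_T^*\le T^{1-\epsilon}f$ on every instance, then $\mathrm{PSPACE}=\mathrm{PH}$.*

Part (c) covers any fixed number of nested minima and maxima of an efficiently computable expression, taken over objects of polynomial size. NP-hardness alone would not exclude such a formula. The independence number, for example, is NP-hard to compute but is a useful description of regret.

### 5.2 Outline of the Regret Analysis

The player wants to learn whether the prize arm has mean $1$. Until it does, it pays about $\eta$ per round. Deriving a fact $w$ corresponds to playing a good $w$-key about $S$ times. Any other $w$-key gives the same observations, but at $b^2$ or more times the price. In this outline we ignore powers of $m$.

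**True formulas.** The player follows the derivation of Lemma 4.2(a). To apply $u\wedge v\to w$, it uses its earlier plays of a $v$-key to locate the few live keys of the rule. Its plays of a $u$-key show which probes are good. It then plays the good probes of the live keys until it can identify a good key.

**Both premises are needed.** Without $v$, the player does not know which probes to try, and live keys are too rare to find by chance. Without $u$, it cannot afford to play a probe for long. The $v$-keys then reveal which keys are live, but the affordable number of their observations cannot separate $-b^{-3}$ from $-b^{-1}$.

**False formulas.** A policy may spread its plays thinly and combine weak evidence from many arms. We handle this with a helper that announces a mean once the corresponding premises have been paid for. By Lemma 3.1, the remaining uncertainty stays close to the prior. A policy with small regret must therefore play the derivation game legally with $O(b^2)$ facts, and Lemma 4.2(b) shows that it fails.

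**Uniform priors.** A group of $N$ uniform arms contains one whose gap is about $1/N$, so group sizes can replace atoms. The new difficulty is that the player may accept somewhat worse arms or exploit unusually good ones. Appendix D bounds both effects.

## Conclusion and Further Directions

Side observations change the finite-horizon Bayesian bandit from a problem with a constant-factor index policy into one that is PSPACE-hard to approximate within $T^{1-\epsilon}$. In our instances it is always known which arms carry the relevant information. The difficulty lies in discovering which of them are cheap.

Several questions remain. We do not know the optimal exponents in Theorem 5.1(b) and (c), or whether polynomial hardness holds for undirected graphs. Our reductions use bounded priors and make no claim about Gaussian priors or about minimax regret. It would also be useful to identify structural conditions on $\Sigma$ that restore efficient near-optimality for all independent priors.

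## References

- [AKK+23] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.
- [APC+22] A. Atsidakou, O. Papadigenopoulos, C. Caramanis, S. Sanghavi, S. Shakkottai. Asymptotically-optimal Gaussian bandits with side observations. ICML, 2022. arXiv:2505.10698.
- [BCS16] E. Ben-Sasson, A. Chiesa, N. Spooner. Interactive oracle proofs. TCC, 2016.
- [BES14] S. Buccapatnam, A. Eryilmaz, N. Shroff. Stochastic bandits with side observations on networks. SIGMETRICS, 2014.
- [BFLL20] S. Boodaghians, F. Fusco, P. Lazos, S. Leonardi. Pandora's box problem with order constraints. EC, 2020.
- [CCH+19] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, D. Wichs. Fiat–Shamir: from practice to theory. STOC, 2019.
- [CFLS97] A. Condon, J. Feigenbaum, C. Lund, P. Shor. Random debaters and the hardness of approximating stochastic functions. SIAM J. Comput., 1997.
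- [CHK+19] A. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, G. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. STOC, 2019.
- [CKLB12] S. Caron, B. Kveton, M. Lelarge, S. Bhagat. Leveraging side observations in stochastic bandits. UAI, 2012.
- [FS86] A. Fiat, A. Shamir. How to prove yourself. CRYPTO, 1986.
- [FSBW13] D. Fried, S. Shimony, A. Benbassat, C. Wenner. Complexity of Canadian traveler problem variants. Theoret. Comput. Sci., 2013.
- [Git79] J. Gittins. Bandit processes and dynamic allocation indices. J. Roy. Statist. Soc. B, 1979.
- [KC23] T. Kocák, A. Carpentier. Online learning with feedback graphs: the true shape of regret. ICML, 2023.
- [Lai87] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Ann. Statist., 1987.
- [LBS18] F. Liu, S. Buccapatnam, N. Shroff. Information directed sampling for stochastic bandits with graph feedback. AAAI, 2018.
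- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.
- [MLG04] O. Madani, D. Lizotte, R. Greiner. Active model selection. UAI, 2004.
- [MMZ22] T. Marinov, M. Mohri, J. Zimmert. Stochastic online learning with feedback graphs: finite-time and asymptotic optimality. NeurIPS, 2022.
- [MS11] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NIPS, 2011.
- [PPSW21] C. Papadimitriou, T. Pollner, A. Saberi, D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. EC, 2021.
- [PT87] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Math. Oper. Res., 1987.
- [PT99] C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. Math. Oper. Res., 1999.
- [RV14] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. arXiv:1403.5556.
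- [Sha92] A. Shamir. IP = PSPACE. J. ACM, 1992.
- [She92] A. Shen. IP = PSPACE: simplified proof. J. ACM, 1992.
- [SV26] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- [WGS15] Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. NIPS, 2015.

## A Baselines and Concentration Bounds: Omitted Proofs

### A.1 Proof of Fact 2.1

(a) The policy has regret $TR_1^*$, and $R_1^*\le R_T^*$.

(b) Let $\gamma=1-1/T$. The Gittins policy minimizes the discounted regret $\sum_{t\ge1}\gamma^{t-1}\mathbb E[\mu^*-\mu_{i_t}]$ [Git79]. Restarting any policy $\pi$ every $T$ rounds gives discounted regret at most $R_T(\pi)/(1-\gamma^T)$. Since $\gamma^T\le1/e\le\gamma^{T-1}$, the Gittins policy has $T$-round regret at most $\frac{e}{1-1/e}R_T^*\le5R_T^*$. ∎

### A.2 Proof of Lemma 3.1

For each real $\lambda$, the process $\exp(\lambda W_j(t)-\lambda^2\zeta_j(t)/2)$ is a martingale with mean one. Suppose that $G|W_j(t)|>1/4$ and $G^2\zeta_j(t)\le12/m^2$ at some $t$. Then for one of $\lambda=\pm Gm^2/48$, the exponent exceeds
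$$\frac{m^2}{192}-\frac{m^2}{384}=\frac{m^2}{384}.$$
By Ville's maximal inequality, this has probability at most $2e^{-m^2/384}$.

Outside this event, (1) lies in $[-1/4-6/m^2,\,1/4]$ whenever $|y-\mu_j|\le G$. This gives (a). For $y\ge\mu_j-G$,
$$\ell_{j,t}(y-G)-\ell_{j,t}(y)=-GW_j(t)+G\zeta_j(t)\Big(y-\mu_j-\frac G2\Big)\ge-\frac14-\frac{18}{m^2}\ge-\log 2,$$
which is (b). ∎

## B Derivation Game: Omitted Proofs

### B.1 Proof of Proposition 4.1

We recall the arithmetization of [She92]. It gives multivariate polynomials $f_0,\dots,f_N$ over $\mathbb F_H$ of individual degree at most $d$, where $N$ and $d$ are polynomial in $|\varphi|$. The polynomial $f_0$ is the constant $1$ if $\varphi$ is true and $0$ otherwise, and $f_N$ can be evaluated efficiently. For each $k$ there is a designated variable $x_j$. If $p$ denotes $f_k$ as a function of $x_j$ alone, then $f_{k-1}$ is a designated one of
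$$p(0)p(1),\qquad p(0)+p(1)-p(0)p(1),\qquad(1-x_j)p(0)+x_jp(1).$$

Before stage $k$, the verifier holds a point $x$ and a claim $f_{k-1}(x)=z$. Initially $x=0$ and $z=1$. The prover sends a univariate polynomial $q$ of degree at most $d$. The verifier checks that the designated expression, with $q$ in place of $p$, equals $z$. It then draws $g\in\mathbb F_H$ and sets $x_j=g$ and $z=q(g)$. It accepts if all checks pass and finally $f_N(x)=z$.

Let the prover send the coefficients of $q$ one bit per step, as integers modulo $H$. The reply to the last bit is the challenge $g$, and the other replies are ignored. Choose $m$ large enough that $d\le m$ and the stated size bounds hold.

If $\varphi$ is true, sending $q=p$ at every stage proves (a). If $\varphi$ is false, call a prefix doomed when, after its last completed stage, either some check has failed or the current claim is false. The empty prefix is doomed, and doomed transcripts are rejected. If the claim is false and the next check passes, then $q\ne p$. The new claim is then true for at most $d$ values of $g$. This proves (b). ∎

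### B.2 Proof of Lemma 4.2

(a) At each position, take the prover's bit from Proposition 4.1(a) and any valid rule with that bit. The path reaches some $\mathsf{pos}(n,h)$ and spells an accepted transcript. The remaining rules then derive $\mathsf{goal}$. The number of facts is at most $3n+3+m/5\le m$.

(b) A *collision* occurs if two distinct announced valid rules lead to the same position, that is, have the same $i$ and $g'$. Until a collision occurs, each derived position has a unique path of announced valid rules from the start, and this path spells a prefix. An *escape* occurs if a position with a doomed prefix is derived and a valid rule leaving it extends that prefix to one that is not doomed.

By Proposition 4.1(b), each derived position causes an escape with conditional probability at most $2m\rho$.

Let $V_k$ be the number of valid rules announced before the $k$-th position is derived. At most $2H$ rules leave a position, so $\mathbb EV_k\le2(k-1)H\rho$. The $k$-th position causes a collision with conditional probability at most $2\rho V_k+H\rho^2$. Summing over $k\le F$, the probability of an escape or a collision is at most
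$$2Fm\rho+\sum_{k\le F}(4k-3)H\rho^2\le2Fm\rho+2F^2H\rho^2 .$$

Suppose neither occurs, so that every derived position has a doomed prefix. Fix $h$. No fact with subscript $h$ can be derived unless $\mathsf{pos}(n,h)$ is. At most one derived edge enters each position. By downward induction on $i$, every derived $\mathsf{back}_h(i,g)$ therefore lies on the path to $\mathsf{pos}(n,h)$.

It follows that the derived input facts $\mathsf{wire}_h$ agree with the transcript of that path. By induction over the gates, every derived $\mathsf{wire}_h$ fact gives the true value of its wire on that transcript. The transcript is doomed, so the output is $0$ and $\mathsf{goal}$ is not derived. ∎

## C Reduction and Regret Analysis: Omitted Proofs

### C.1 Proof of Proposition 5.1: true formulas

By Chernoff bounds and a union bound over polynomially many events, the following hold with probability $1-e^{-\Omega(m)}$.

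- For every $(i,g,\beta)$, some lottery rule has a good key. The expected number of such rules is $m$.
- Every ordinary rule has a good key with a good probe. The expected number is $m/2$.
- Every ordinary rule has at most $4m$ live keys. The expected number is $2m$.

Call a lottery rule valid if its key is good, and follow the derivation of Lemma 4.2(a). To derive a fact, play a good key for it $m^2S$ times. For the start fact, use the default arm.

The sample averages from such a block have standard deviation $1/m$. Comparing them with $-1/2$ identifies the valid lottery rules, good probes and live keys observed in that block.

To find a good key of an ordinary rule whose premises are derived, play each good probe of a live key $m^2S'$ times. The resulting average has standard deviation $\nu/(m\sqrt{S'})=1/(mb)$. Comparing it with $-1/(2b)$ decides whether the key is good.

The block for $\mathsf{goal}$ reveals the sign of the prize. After that block, play the prize if it is positive and the default arm otherwise. If any step cannot be carried out as described, play the default arm from then on.

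Every comparison has a margin of at least $m/4$ standard deviations, so all are correct with probability $1-e^{-\Omega(m)}$. In that case exploration lasts at most
$$m\,(m^2S+4m^3S')\le5m^4S'$$
rounds. It includes at most $m^3S$ plays of good keys, and its other plays have mean zero. Later rounds have no regret. Since $\mu^*\ge0$ and $\mathbb E\mu^*=\eta$,
$$R_T^*\le5m^4S'\eta+m^3Sb^{-3}+2Te^{-\Omega(m)}\le7m^4S/b^3 .\qquad∎$$

### C.2 Proof of Proposition 5.1: false formulas

Fix a policy with regret $R$. Put $L=S/m^2$ and $V=L/b=\eta T$. We show that $R\ge V/8$.

**The helper.** We define derived facts and announcements by induction on the rounds. A play is *certified* if the arm is the default arm, or if its mean has already been announced and it is good. The start fact is derived at the outset. Any other fact $w$ becomes derived when the number of certified plays of $w$-keys first exceeds $L$.

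Before the first round and after each round, the helper makes the following announcements.

1. Once $u$ is derived, it announces the means of the keys of rules $u\rightsquigarrow w$ and of the probes of rules $u\wedge v\to w$.
2. It announces whether a key of $u\wedge v\to w$ is live once $v$ is derived, or once that key's probe has been played more than $\nu^2/m^2$ times.
3. It announces the mean of that key once both $u$ and $v$ are derived.

Call a lottery rule valid if its key is good. By construction, facts are derived according to the rules of the game, at most one per round.

**The stopping time.** Let $\tau$ be the first round $t\le T$ at whose start one of the following holds. Set $\tau=T+1$ if there is no such round.

- $\mathcal A$: $\mathsf{goal}$ has been derived.
- $\mathcal B$: keys have been played more than $b^2L$ times.
- $\mathcal C$: there have been more than $L$ uncertified plays.
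- $\mathcal D$: a key of some rule $u\wedge v\to w$ has been announced live while $v$ was not derived.
- $\mathcal E$: the posterior of some arm is not pointwise within a factor two of its prior conditioned on the announcements.

We use the same letters for the events that $\tau\le T$ and the corresponding condition is the first on this list to hold at $\tau$. These five events and $\{\tau=T+1\}$ partition the sample space.

**The event $\mathcal E$.** Suppose the first four conditions fail at the start of a round. We bound $\zeta_j$ for each arm whose mean is not determined by the announcements.

First take an arm about which nothing has been announced. Apart from its probe, if it has one, it is observed only by itself and by the keys of one underived fact. These observations come from at most $L$ certified and $L$ uncertified plays. Its probe has been played at most $\nu^2/m^2$ times. Thus
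$$\zeta_j\le\frac{2L}S+\frac1{m^2}=\frac3{m^2},$$
and Lemma 3.1(a) applies with $G=2$.

Next take a key of $u\wedge v\to w$ that has been announced live but whose mean has not been announced. Since $\mathcal D$ fails, $v$ is derived, and so $u$ is not. Every play of its probe has therefore been uncertified. All of its other observations come from plays of keys. Hence
$$\zeta_j\le\frac{b^2L}S+\frac L{\nu^2}\le\frac{2b^2}{m^2}.$$
Its two possible values differ by less than $1/b$, so Lemma 3.1(a) applies with $G=1/b$.

In both cases the likelihood varies by at most a factor two over the possible values. Therefore $\Pr[\mathcal E]\le4Ke^{-m^2/384}=o(1)$.

**The event $\mathcal D$.** At most $Tm^2/\nu^2=b^4$ probes ever cross the threshold in item 2. Suppose a probe crosses it in a round $t<\tau$, and nothing has been announced about its key. Given the history and the selected arm, that key is live with probability at most $4b^{-5}$. Hence $\Pr[\mathcal D]\le4/b=o(1)$.

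**The event $\mathcal A$.** At most $b^2L+1$ plays of keys occur before round $\tau$. The number of derived facts is therefore at most
$$1+\frac{b^2L+1}{L}\le2b^2 .$$
Suppose a position becomes derived in a round $t<\tau$. This is determined by the history and the selected arm. Given these, the lottery keys leaving the position are independent, and each is good with probability at most $2m/H$. Apply Lemma 4.2(b) to the process stopped at $\tau$, with $F=2b^2$ and $\rho=2m/H$. This gives
$$\Pr[\mathcal A]=O(m^2b^4/H)=O(m^2/b)=o(1).$$

**Regret on the remaining events.** The regret of every round is nonnegative, so we may bound $R$ in three separate ways.

Each key has gap at least $b^{-3}$. Thus $R\ge b^{-3}\cdot b^2L\Pr[\mathcal B]=V\Pr[\mathcal B]$.

In a round $t<\tau$, the arm of an uncertified play has mean at most $-1/b$ with posterior probability at least $1/4$. Indeed, this probability is at least $1/2$ under its prior conditioned on the announcements. Thus
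$$R\ge\frac{L}{4b}\Pr[\mathcal C]=\frac V4\Pr[\mathcal C].$$

In a round $t<\tau$, each of the two values of the prize has posterior probability at least $\eta/2$. Every arm has gap at least one under one of these values. Thus
$$R\ge\frac{\eta T}2\Pr[\tau=T+1]=\frac V2\Pr[\tau=T+1].$$

Adding the six probabilities gives $1\le7R/V+o(1)$. Hence $R\ge V/8$. ∎

### C.3 Proof of Theorem 5.1

Write $b=m^k$. The ratio of the two bounds in Proposition 5.1 is $b^2/(56m^6)$.

(a) Take $S=1$ and $\nu=1/b$. Then $T=b^2/m^2$, and the ratio equals $T/(56m^4)$. This is at least $T^{1-\epsilon}$ for a large constant $k$. Set $r=7m^4/b^3$.

(b) Take $S=b^{(3+2\alpha)/(1-\alpha)}$ and $\nu=\sigma/b\ge1$, with $k$ chosen so that $S$ is an integer power of $m$. Then $m^2T=b^{5/(1-\alpha)}$, and
$$S/b^3=(m^2T)^\alpha,\qquad S/b=(m^2T)^{(2+3\alpha)/5}.$$
A true formula gives $R_T^*\le7m^6T^\alpha$. A false one gives $R_T^*\ge T^{(2+3\alpha)/5}/(8m^2)$. For large $k$ we have $8m^6\le T^\epsilon$.

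(c) Take $k=7$ and $\nu=\sigma=b^{26A+3}$. Divide all means and standard deviations by $\sigma$. This divides the regret by $\sigma$ and makes every finite noise level equal to one. Set $r=7m^4\sigma/b^3\ge K^A$. The ratio is at least $b\ge K^{1/26}$. ∎

### C.4 Proof of Corollary 5.3

Use the instances of Theorem 5.1(a) with $\epsilon/2$ in place of $\epsilon$. On a true formula, a policy with the stated guarantee has regret at most $T^{1-\epsilon}r$. On a false formula, every policy has regret at least $T^{1-\epsilon/2}r$.

The regret of one run lies in $[0,2T]$, and $1/r$ is polynomially bounded. The means, and the observation bits that a policy reads, can be sampled efficiently with negligible total variation error. By Hoeffding's inequality, polynomially many simulated runs distinguish the two cases. This proves (a).

For (b), Merlin sends the circuit and Arthur simulates it. For (c), compare $f$ with $r$. A true formula gives $f\le r$, and a false one gives $f\ge T^{\epsilon/2}r>r$. ∎

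## D Uniform Priors: Proof of Theorem 5.2

### D.1 The instance

Call $x_j=1-\mu_j$ the *price* of arm $j$. The regret of a run is its total price minus $T\min_jx_j$. Let $b=m^7$ and take a prime $H\in[b^5,2b^5]$, so that the game has at most $b^{21}$ rules. Set
$$a=b^{-40},\qquad B=b^{-39},\qquad\sigma=b^{-26},\qquad\eta=b^{-116},\qquad T=2B/\eta=2b^{77}.$$

The default arm has known price $\eta$. All other prices are i.i.d. uniform on $[0,1]$. Every arm observes itself without noise. The other arms and observations are as follows.

- A rule $u\rightsquigarrow w$ has $\lceil m/(aH)\rceil\le2m/(aH)$ keys. The $u$-keys observe them without noise. For the start fact, the default arm does so.
- A rule $u\wedge v\to w$ has $m/a$ keys, which the $v$-keys observe at noise $\sigma$. Each of these keys has $mb^{54}$ probes that observe it without noise. The $u$-keys observe all these probes without noise.
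- There are $T/a=2b^{117}$ prize arms, which the $\mathsf{goal}$-keys observe without noise.

There are at most $mb^{61}$ keys and $m^2b^{115}$ probes, and $KT\le b^{200}$.

We show that $R_T^*\le8m^3a$ if $\varphi$ is true, and $R_T^*\ge B/7$ if $\varphi$ is false. The theorem follows, because the ratio satisfies
$$\frac{b}{56m^3}>\sqrt b\ge(KT)^{1/400}.$$

### D.2 True formulas

With probability $1-e^{-\Omega(m)}$, all of the following hold.

- For every $(i,g,\beta)$, some lottery rule has a key of price at most $a$. Call such rules valid.
- Every ordinary rule has a key of price at most $a$, and at most $6m^2b^{14}$ keys of price at most $3m\sigma$.
- Every key of an ordinary rule has a probe of price at most $b^{-54}$.
- Every noisy observation is within $m\sigma$ of its mean.

Play the default arm once and follow Lemma 4.2(a). Derive each fact by one play of a key of price at most $a$.

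To find such a key for an ordinary rule, take each of its keys whose observed price was at most $2m\sigma$, and play that key's cheapest probe once. These candidates include every key of price at most $a$, and each has price at most $3m\sigma$. Probing them therefore costs at most $6m^2b^{14}\cdot b^{-54}=6m^2a$.

After deriving $\mathsf{goal}$, play the cheapest prize arm, whose expected price is at most $a/T$. Regret is at most total price, so
$$R_T^*\le\eta+7m^3a+a+Te^{-\Omega(m)}\le8m^3a .$$

### D.3 False formulas

Fix a policy, and announce at the outset the prices of the lottery keys leaving the start fact. Call an arm *known* if it is one of these keys, is the default arm, or has been observed without noise.

A round is *regular* if, in it and in all earlier rounds, the arm played was already known and the total price stayed at most $B$. A fact is *derived* when one of its keys is first played in a regular round, and the start fact is derived at the outset. A lottery rule is now called valid if it has a key of price at most $B$.

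By Markov's inequality, the following hold with probability $1-o(1)$.

1. Every key has price at least $b^{-62}$, and every probe has price at least $\eta$.
2. At most $m^3b^{38}$ probes have price at most $b^{-77}$.
3. The cheapest prize arm has price at most $B/(2T)$.

**The derivation is legal.** A lottery key is known only after its premise is derived. If it is played in a regular round, its rule is valid.

A key of $u\wedge v\to w$ becomes known during regular rounds only through a known probe, so only after $u$ is derived. Suppose $v$ is not derived when the key is first probed. Then the key has never been observed, and its price is at most $B$ with conditional probability $B$.

By item 2, regular rounds use at most
$$m^3b^{38}+B/b^{-77}\le2m^3b^{38}$$
distinct probes. Apply a union bound to the first $2m^3b^{38}$ keys probed in this way. The probability that one of them has price at most $B$ is at most $2m^3/b=o(1)$. So with probability $1-o(1)$, every fact is derived legally.

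**Few positions are derived.** Put $F=2m^2b$. The first $F$ positions expose at most $4Fm/a$ lottery keys, each uniform at the time it is exposed. The expected number of these with price at most $a/m^2$ is at most $4F/m$. With probability $1-o(1)$, there are at most $F/2$ of them.

A legal derivation of $F+1$ positions plays $F$ distinct keys from this exposed set. Their total price would exceed $(F/2)\,a/m^2=B$. Hence at most $F$ positions are derived.

**The goal is not derived.** When a position is derived, the keys of the lottery rules leaving it have not been observed before. These rules are thus valid independently, with probability at most
$$\rho=\frac{2mB}{aH}=\frac{2mb}H .$$
Apply Lemma 4.2(b) to the process stopped before its first illegal step. The resulting bound is $O(m^6b^4/H)=O(m^6/b)=o(1)$.

So with probability $1-o(1)$, no prize arm becomes known in a regular round. By item 1, each regular round then costs at least $\eta$. Since $\eta T=2B$, some round is not regular.

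**The first irregular round.** In this round the policy either plays a known arm that raises the total price above $B$, or plays an unknown arm $j$.

In the second case, arm $j$ has only been observed at noise $\sigma$, by keys, if it has been observed at all. By item 1, regular rounds contain at most $Bb^{62}=b^{23}$ plays of keys. Hence
$$B^2\zeta_j\le B^2b^{23}/\sigma^2=b^{-3}\le12/m^2 .$$

Apply Lemma 3.1(b) with $G=B$, and take a union bound over the arms. Except with probability $o(1)$, the posterior of $\mu_j$ gives $[1-2B,1-B]$ at least half the mass that it gives $[1-B,1]$. This property is determined by the history, and it implies that $x_j>B$ with posterior probability at least $1/3$.

Combining the two cases, the total price exceeds $B$ with probability at least $1/3-o(1)$. By item 3, the regret of the run then exceeds $B/2$, except with probability $o(1)$. Therefore
$$R_T^*\ge\Big(\frac13-o(1)\Big)\frac B2\ge\frac B7 .\qquad∎$$
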